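\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Left and Right Fractional Equations]{Equations with Left and Right
Fractional Differences and Derivatives and Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the Dirichlet problem on an interval for
$a(x)D_+^\alpha u+b(x)D_-^\alpha u=f$. The left and right
Riemann--Liouville derivatives have the same order
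$\alpha\in(0,1)\cup(1,2)$, and the coefficients are bounded, uniformly
elliptic and merely measurable. The Green function is unique and is
given in closed form. Solutions of the corresponding fractional
difference equations are bounded by the $L^p$ norm of the right-hand
side, for an optimal range of $p$. They converge uniformly when the
coefficients converge in measure and the right-hand sides converge in
$L^p$. We also find all limits of the continuous problem under
oscillation of the coefficients, and prove that the associated
martingale problem on the line is well posed.
\end{abstract}

\maketitle

\section{Introduction}

A fractional derivative looks either to the past or to the future, and
variational problems bring the two kinds together. Bastos, Ferreira and
Torres \cite{BFT} introduced left and right fractional differences and
showed that both occur in the discrete Euler--Lagrange equation. One of
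their stated aims was to encourage the solution of equations containing
both operators. The basic linear equation of this kind is
\begin{equation}\label{eq:disc}
N^\alpha\bigl(a_N(j)\Delta_+^\alpha u_N(j)+b_N(j)\Delta_-^\alpha u_N(j)\bigr)
=f_N(j),\quad 0<j<N,
\end{equation}
with $u_N=0$ at all other integers (the notation is explained in
Section~\ref{sec:pre}). Its transpose has the form of the
Euler--Lagrange equation of \cite{BFT}. Its continuous counterpart is
\begin{equation}\label{eq:cont}
\A u:=a(x)D_+^\alpha u+b(x)D_-^\alpha u=f\ \text{ in }(0,1),
\qquad u=0\ \text{ outside }(0,1).
\end{equation}
We assume uniform ellipticity: for some $\delta>0$,
\begin{equation}\label{eq:ell}
\begin{aligned}
&\delta\le a,b\le 1/\delta &&\text{if } 0<\alpha<1,\\
&a,b\le0,\quad \delta\le -a-b\le1/\delta &&\text{if } 1<\alpha<2.
\end{aligned}
\end{equation}
Then $-\A$ describes a stable-like process that jumps to the left and
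to the right with intensities proportional to $|a(x)|$ and $|b(x)|$.

Much is known when the coefficients are regular. Generalized Abel
equations with H\"older coefficients are classically solved by reduction
to a Riemann--Hilbert problem \cite[\S30]{SKM}, and we use this
reduction too. A probabilistic treatment of two-sided equations is given
in \cite{HK}. For $1<\alpha<2$, the operator in \eqref{eq:disc} is that
of the scheme of Meerschaert and Tadjeran \cite{MT}. Related equations
with variable diffusivity and a fixed proportion of left and right terms
are studied in \cite{MFKL,YW,ZEW}. If $a/b$ is constant, a measurable
common factor can be removed by a change of time (cf.\ \cite{Zan}).
Otherwise, the uniqueness theorems known to us for the process need
continuity in $x$ or a perturbative hypothesis; see, e.g.,
\cite{BT,Kulik}.

Measurable coefficients are a real obstacle for equations that are not
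in divergence form, because two approximations of the same coefficients
may lead to different solutions. For second order elliptic operators
this cannot happen in the plane \cite{Krylov}, but it does happen in
dimension three \cite{Nad}. The optimal $L^p$ maximum estimate is known
in the plane \cite{AIM}. For nonlocal operators, estimates of this type
are available for special classes of kernels \cite{GS}.

Our purpose is to treat \eqref{eq:disc} and \eqref{eq:cont} under
\eqref{eq:ell} and measurability alone. We prove that there is exactly
one Green function and compute it (Theorems~\ref{thm:green} and
\ref{thm:conv}). We obtain the optimal $L^p$ maximum estimate for
\eqref{eq:disc}, and convergence to \eqref{eq:cont} for every admissible
approximation of the coefficients in measure (Theorems~\ref{thm:max} and
\ref{thm:conv}). For bounded $f$, the limit is the only solution of
\eqref{eq:cont} in a weighted energy class (Theorem~\ref{thm:dir}). We
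then identify all limits of \eqref{eq:cont} under oscillation of the
coefficients (Theorem~\ref{thm:hom}), and prove existence and uniqueness
in law of the process (Theorem~\ref{thm:mart}).

For $1/2<\alpha<3/2$, uniqueness can fail among solutions with locally
square integrable derivatives (Example~\ref{ex:weight}). Our argument
rests instead on the positivity of the Green function. It combines the
weights of Helson and Szeg\H{o} \cite{HSz} with the fact that
nonnegative functions of Hardy class $H^{1/2}$ can be reflected across
the boundary \cite{HSa,NN}. The excluded order $\alpha=1$ corresponds to
the Cauchy process with drift \cite{TTW} and to oblique reflection of
planar Brownian motion. The construction of the latter for measurable
reflection angles in \cite{BCMR}, through weak-$*$ limits of the angle,
is the closest precedent we know for Theorem~\ref{thm:hom}.

Section~\ref{sec:pre} contains the definitions and three lemmas from
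function theory. The theorems are stated and proved in
Section~\ref{sec:main}. The examples of Section~\ref{sec:ex} test the
hypotheses and compute effective coefficients.
Section~\ref{sec:conc} lists some questions that remain open.

\section{Preliminaries}\label{sec:pre}

Fix $\alpha\in(0,1)\cup(1,2)$ and let $\ell\in\{0,1\}$ be its integer
part. We write $\hat\mu(\xi)=\int e^{i\xi y}\,d\mu(y)$, denote the upper
half-plane by $\C_+$, and use principal branches of powers. Standard
facts on the Hardy spaces $H^p=H^p(\C_+)$ are taken from \cite{Garnett}.

The \emph{left} and \emph{right derivatives} of $u\in C_b^2(\R)$ are
\[
D_\pm^\alpha u(x)=\frac1{\Gamma(-\alpha)}\int_0^\infty
\frac{u(x\mp s)-u(x)\pm\ell s\,u'(x)}{s^{1+\alpha}}\,ds .
\]
If $u$ is only integrable against $(1+|x|)^{-1-\alpha}$, they are the
distributions $\psi\mapsto\int uD_\mp^\alpha\psi$. For $u$ vanishing
outside $(0,1)$, they restrict to the Riemann--Liouville derivatives on
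that interval. Put
\[
c=ae^{i\pi\alpha/2}+be^{-i\pi\alpha/2}=re^{i\varphi},\qquad r=|c|.
\]
The complex function $c$ determines the real functions $a$ and $b$, and
$\A e^{i\xi x}=c(x)\xi^\alpha e^{i\xi x}$ for $\xi>0$.

\begin{definition}
Fix a number $\gamma$ and a compact convex set $\K\subset\C$ with
\begin{equation}\label{eq:gamma}
0<\gamma<\alpha,\qquad \gamma\le2-\alpha,\qquad
\K\subset\{\zeta\ne0:|\arg\zeta|\le\pi\gamma/2\}.
\end{equation}
A coefficient $c$ is \emph{admissible} if it is a Borel function with
values in $\K$.
\end{definition}

Note that $\gamma<1$. Condition \eqref{eq:ell} holds for some $\delta$
exactly when $c$ is admissible for some $\gamma$ and $\K$. We also fix
conjugate exponents $p,q\in(1,\infty)$ such that
\begin{equation}\label{eq:p}
1/p<\min\{\alpha,1-\gamma\},\quad\text{that is,}\quad
q\gamma<1\ \text{ and }\ q(1-\alpha)<1 .
\end{equation}

The \emph{left} and \emph{right differences} of a bounded function on
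$\mathbb Z$ are
\[
\Delta_\pm^\alpha u(j)=\sum_{k\ge0}(-1)^k\binom\alpha k\,u\bigl(j\pm(\ell-k)\bigr).
\]
We form $c_N$ from $a_N,b_N$ as above. A function on $\{1,\dots,N-1\}$
is identified with the step function that takes its $j$th value on
$((j-1)/N,j/N]$ and vanishes elsewhere.

\begin{remark}
If $\alpha<1$ and $u$ vanishes outside $\{0,\dots,N\}$, then
$\Delta_+^\alpha u(t+1)$ and $\Delta_-^\alpha u(t)$ are the differences
${}_0\Delta_t^\alpha u(t)$ and ${}_t\Delta_N^\alpha u(t)$ of \cite{BFT}.
\end{remark}

To an admissible coefficient on $[0,1]$ we attach the functions
\[
\Psi(z)=\exp\Bigl(\frac1\pi\int_0^1\frac{\varphi(t)}{t-z}\,dt\Bigr),\qquad
\Phi(z)=(-iz)^{\alpha/2}\bigl(-i(z-1)\bigr)^{\alpha/2}\Psi(z),
\quad z\in\C_+,
\]
and the weight $w=|\Psi|$ on $\R$. Both functions continue analytically
across $\R\setminus[0,1]$, and $|\Phi(z)|\sim|z|^\alpha$ at infinity.
Almost everywhere,
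\begin{equation}\label{eq:arg}
\arg\Phi=\frac{\pi\alpha}2\ \text{ on }(-\infty,0),\qquad
\arg\Phi=\varphi\ \text{ on }(0,1),\qquad
\arg\Phi=-\frac{\pi\alpha}2\ \text{ on }(1,\infty).
\end{equation}
For a function $g$ on $\C_+$, let $g^*(y)=\sup_{0<s\le1}|g(y+is)|$.

\begin{lemma}\label{lem:weight}
Let $c$ be admissible, $y\in\R$ and $0<s\le t$.
\begin{enumerate}
\item[(i)] We have $|\Psi(y+is)|^{\pm1}\le(1+1/s)^\gamma$, and the
exponent can be halved if $y\notin(0,1)$. Moreover,
$|\Psi(y+it)|\le(t/s)^\gamma|\Psi(y+is)|$.
\item[(ii)] The functions $\Psi^{\pm1}$ are the Poisson integrals of
their boundary values. With $C$ depending only on $\gamma$ and $q$,
\[
\int_\R\frac{w(x)^{\pm q}}{1+x^2}\,dx\le C,\qquad
\int_{y-t}^{y+t}w^{\pm1}\le Ct\,|\Psi(y+it)|^{\pm1}.
\]
\item[(iii)] The Hilbert transform and the Hardy--Littlewood maximal
operator are bounded on $L^2(w)$ and on $L^2(1/w)$. Also,
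$(\Psi^{\pm1})^*\in L^2_{\rm loc}(w^{\mp1})\subset L^1_{\rm loc}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), insert $|\varphi|\le\pi\gamma/2$ in
\[
\log|\Psi(y+is)|=\frac1\pi\int_0^1\frac{(x-y)\varphi(x)}{(x-y)^2+s^2}\,dx
\]
and in its derivative with respect to $s$. The latter is at most
$\gamma/s$ in modulus.

The function $\arg\Psi$ is the Poisson integral of $\varphi1_{(0,1)}$,
so $|\arg\Psi|\le\pi\gamma/2$. Hence
$|\Psi|^{\pm k}\le C\Re\Psi^{\pm k}$ for $k=1$ and $k=q$. In particular
$|\Psi^{\pm1}|^q$ has a harmonic majorant, which gives the Poisson
representation. A positive harmonic function dominates the Poisson
integral of its boundary values. Evaluation at $i$ and at $y+it$ now
gives the two inequalities in (ii).

By (ii), the product of the means of $w$ and $1/w$ over an interval is
bounded. This is Muckenhoupt's condition $A_2$, which implies the
boundedness of both operators \cite[Ch.~VI, \S6]{Garnett}. Finally,
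$(\Psi^{\pm1})^*$ is dominated by the maximal function of $w^{\pm1}$,
and $w^{\pm1}$ is the sum of a bounded function and a function in
$L^2(w^{\mp1})$.
\end{proof}

Case (b) of the next lemma is a local form of the theorem of
\cite{HSa,NN}. We include a proof.

\begin{lemma}\label{lem:reflect}
Let $g$ be holomorphic in $\C_+$, with vertical limits almost everywhere
on an open interval $I$. Suppose that either
\begin{enumerate}
\item[(a)] $g^*\in L^1_{\rm loc}(I)$ and $g$ is real a.e.\ on $I$, or
\item[(b)] $(g^*)^{1/2}\in L^1_{\rm loc}(I)$ and $g\ge0$ a.e.\ on $I$.
\end{enumerate}
Then $g(\bar z)=\overline{g(z)}$ continues $g$ analytically across $I$.
\end{lemma}

\begin{proof}
Put $v=|\Im g|$ in case (a) and $v=|\Im\sqrt g|$ in case (b). The
function $|\Im\sqrt\zeta|$ is continuous, nonnegative, zero on
$[0,\infty)$ and harmonic elsewhere. Thus $v$ is subharmonic in both
cases. By dominated convergence, $v(\cdot+i\varepsilon)\to0$ in
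$L^1_{\rm loc}(I)$.

Choose $y_1<y_2$ in $I$ at which $g^*$ is finite. Then $v$ is bounded,
say by $M$, on the three upper sides of $(y_1,y_2)\times(0,1)$. Let
$\varpi$ be the harmonic measure of these sides in that rectangle. Above
height $\varepsilon$, the maximum principle bounds $v$ by $M\varpi$ plus
the Poisson integral of $v(\cdot+i\varepsilon)1_{(y_1,y_2)}$ for the
half-plane $\Im z>\varepsilon$. Letting $\varepsilon\to0$, we get
$v\le M\varpi$. So $v$ tends to zero at every point of $(y_1,y_2)$.

In case (a), the Schwarz reflection principle finishes the proof. In
case (b), $\sqrt{g+1}$ is holomorphic where $v<1$. The identity
$2(\Im\sqrt\zeta)^2=|\zeta|-\Re\zeta$ gives $|\Im\sqrt{g+1}|\le v$, so
the reflection principle applies to $\sqrt{g+1}$.
\end{proof}

\begin{lemma}\label{lem:rational}
Let $R$ be holomorphic outside a finite set $Z\subset\C$, and let
$x\in\R$. If $|R(z)|$ is bounded by a polynomial in $|z|$, $1/|\Im z|$
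and $1/|\Re z-x|$, then $R$ is rational.
\end{lemma}

\begin{proof}
Over a disc of radius $\rho\le1$, the means of $\log^+(1/|\Im z|)$ and
$\log^+(1/|\Re z-x|)$ are at most $C+\log(1/\rho)$. Apply the mean value
inequality to $\log|R|$ on the disc with centre $z$ and radius
$\min\{1,\operatorname{dist}(z,Z)/2\}$. It shows that $R$ grows at most
like a power at the points of $Z$ and at infinity.
\end{proof}

Lastly, we introduce a fractional integral in the vertical direction and
two kernels on the real line:
\[
JF(z)=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}F(z+is)\,ds,\qquad
\kappa_x^\pm(y)=\frac{e^{\mp i\pi\alpha/2}}{\Gamma(\alpha)}
\bigl(\pm(y-x)\bigr)_+^{\alpha-1}.
\]
Suppose that $F$ is holomorphic on the closed quadrant $\Im z\ge0$,
$\pm(\Re z-x)\ge0$, and is $O(|z|^{-\beta})$ there for some
$\beta>\alpha$. Rotation of the path of integration gives
\begin{equation}\label{eq:rotate}
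JF(x)=\int_\R\kappa_x^\pm(y)F(y)\,dy .
\end{equation}

\section{Main Results}\label{sec:main}

We first show that there is at most one Green function, in a very weak
sense. Its existence then follows from the difference equations, and the
remaining theorems are derived from these two facts.

\subsection{The Green Function}

\begin{definition}
A \emph{Green pair} with pole $x\in[0,1]$ consists of a finite
nonnegative measure $\mu$ on $[0,1]$ and a probability measure $\omega$
on $\R\setminus(0,1)$ such that
\begin{equation}\label{eq:pair}
\xi^\alpha\,\widehat{c\mu}(\xi)=e^{i\xi x}-\hat\omega(\xi),\qquad\xi>0 .
\end{equation}
\end{definition}

Equality \eqref{eq:pair} is the representation
$u(x)=\int\A u\,d\mu+\int u\,d\omega$, required only for exponentials.

\begin{theorem}[Uniqueness and form of the Green function]\label{thm:green}
Let $c$ be admissible and $x\in[0,1]$. There is at most one Green pair
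with pole $x$. For it, $d\mu=G(x,y)\,dy$, where
\begin{equation}\label{eq:G}
G(x,y)=\frac{|\Phi(y)|}{\pi\Gamma(\alpha)\,r(y)}\,
\Im\int_0^\infty\frac{s^{\alpha-1}\,ds}{\Phi(x+is)\,(y-x-is)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $(\mu,\omega)$ be a Green pair. Since \eqref{eq:pair} determines
$\omega$ from $\mu$, it suffices to prove the formula.

\emph{Step 1: analytic functions.} Define a complex measure on $\R$ by
\[
\tau=c\mu+\Bigl(\int_{t\le0}\kappa_t^-(y)\,d\omega(t)
+\int_{t\ge1}\kappa_t^+(y)\,d\omega(t)\Bigr)dy .
\]
Its three terms live on $[0,1]$, $(-\infty,0)$ and $(1,\infty)$, and
have the arguments listed in \eqref{eq:arg}. Furthermore,
\begin{equation}\label{eq:growth}
|\tau|([y,y+1])\le C(1+|y|)^{\max\{\alpha-1,0\}},
\end{equation}
so $(1-iy)^{-2}\tau$ is a finite measure. For $\xi>0$ let
\[
H(z)=\frac{e^{i\xi z}}{(1-iz)^2}
=\int_0^\infty\eta e^{-\eta}e^{i(\xi+\eta)z}\,d\eta .
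\]
The operator $J$ multiplies $e^{i\xi z}$ by $\xi^{-\alpha}$. Hence
\eqref{eq:pair} gives $\int Hc\,d\mu=JH(x)-\int JH\,d\omega$. By
\eqref{eq:rotate}, this says that
$\int H\,d\tau=\int H\kappa_x^\pm\,dy$ for both signs.

The theorem of F.~and M.~Riesz states that a finite measure whose
transform vanishes for $\xi>0$ has a density in $H^1$. Consequently
\[
\tau=(S^\pm+\kappa_x^\pm)\,dy,\qquad (1-iz)^{-2}S^\pm\in H^1 .
\]
Comparison of boundary values gives
\begin{equation}\label{eq:jump}
S^+(z)-S^-(z)=\frac{i}{\Gamma(\alpha)}\bigl(-i(z-x)\bigr)^{\alpha-1},
\qquad z\in\C_+ .
\end{equation}

\emph{Step 2: reflection.} In $\C_+$, put $g=S^+/\Phi$ for $\Re z<x$ and
$g=S^-/\Phi$ for $\Re z>x$. Then $\tau=g\Phi\,dy$, and therefore $g\ge0$
almost everywhere on $\R$. The functions $(S^\pm)^*$ and $(1/\Phi)^*$
are locally integrable away from $0$ and $1$. So is the square root of
their product. By Lemma~\ref{lem:reflect}(b), $g$ extends by reflection
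to a holomorphic function on $\{\Re z\ne x\}\setminus\{0,1\}$.

\emph{Step 3: removal of the jump.} Set
\begin{equation}\label{eq:gx}
m_x(s)=\frac{s^{\alpha-1}}{\Gamma(\alpha)\Phi(x+is)},\qquad
g_x(z)=\frac1{2\pi i}\int_0^\infty
\Bigl(\frac{m_x(s)}{z-x-is}-\frac{\overline{m_x(s)}}{z-x+is}\Bigr)ds .
\end{equation}
At infinity $m_x(s)=O(1/s)$. By Lemma~\ref{lem:weight}(i), as $s\to0$ it
is $O(s^{\alpha-\gamma-1})$ if $0<x<1$, and $O(s^{(\alpha-\gamma)/2-1})$
if $x$ is an endpoint. Since $\gamma<\alpha$, it is integrable near zero.

By \eqref{eq:jump}, the left limit of $g$ at $x+is$, $s>0$, exceeds the
right limit by $im_x(s)$. By Plemelj's formula, $g_x$ has the same jump.
Both functions commute with complex conjugation. Thus $R=g-g_x$ is
holomorphic in $\C\setminus\{0,1,x\}$. We have
$|S^\pm(z)|\le C(1+|z|)^2/\Im z$ and
$|g_x(z)|\le C+C(1+|z|)/|\Re z-x|$. Together with
Lemma~\ref{lem:weight}(i), these bounds allow us to apply
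Lemma~\ref{lem:rational}. So $R$ is rational.

\emph{Step 4: $R$ vanishes.} Let $z_0\in\{0,1,x\}$, and let $z\to z_0$
along the ray of direction $e^{3\pi i/4}$ if $z_0=0$, and of direction
$e^{\pi i/4}$ otherwise. Write $\rho=|z-z_0|$. The Poisson integral of
an integrable function is $o(1/\Im z)$, so $S^\pm=o(1/\rho)$. Also,
$1/\Phi$ is $O(\rho^{-\gamma})$ at an interior point and
$O(\rho^{-(\alpha+\gamma)/2})$ at an endpoint. By \eqref{eq:gamma}, it
is $O(1/\rho)$ in both cases. Dominated convergence gives
$g_x=o(1/\rho)$, both on this ray and on the real axis.

It follows that $R=o(\rho^{-2})$ on the ray, so the pole at $z_0$ is at
most simple. If its residue is $\lambda$, then
$g(y)=(\lambda+o(1))/(y-z_0)$ for real $y\to z_0$. As $g\ge0$ on both
sides of $z_0$, we get $\lambda=0$. Hence $R$ is a polynomial.

As $y\to+\infty$ we have $g_x(y)\to0$, and $\int_y^{y+1}g\to0$ by
\eqref{eq:growth} and $|\Phi(y)|\sim y^\alpha$. Therefore $R=0$. We
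conclude that $c\mu=g_x\Phi\,dy$ on $[0,1]$, which is \eqref{eq:G}.
\end{proof}

\begin{remark}\label{rem:end}
If $x\in\{0,1\}$, then $(0,\delta_x)$ is a Green pair. By the theorem it
is the only one, and $G(x,\cdot)=0$.
\end{remark}

From now on we write $\G f(x)=\int_0^1G(x,y)f(y)\,dy$.

\subsection{Fractional Difference Equations}

The next lemma uses a subharmonic function in the manner of Pichorides
\cite{Pich}.

\begin{lemma}\label{lem:Lq}
Let $\gamma'>0$ satisfy $q\gamma'<1$. Let
$\sigma\in L^1(\R)\cap L^\infty(\R)$ take values in the sector
$|\arg\zeta|\le\pi\gamma'/2$. Suppose that
$\xi^\alpha\hat\sigma(\xi)=\hat\nu(\xi)$ for $\xi>0$, where $\nu$ is a
finite complex measure. Then
$\|\sigma\|_q\le C(\|\sigma\|_1+\|\nu\|)$, with $C=C(\alpha,\gamma',q)$.
\end{lemma}

\begin{proof}
Take a Schwartz function $\chi$ with $\hat\chi=1$ near zero, and put
$\kappa=\kappa_0^+-\chi*\kappa_0^+$. This function is
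$O(1+|y|^{\alpha-1})$ near zero. On each half-line its transform is a
constant multiple of $(1-\hat\chi)|\xi|^{-\alpha}$, with constant one
for $\xi>0$. Hence $\kappa$ decays rapidly at infinity, and
$\kappa\in L^1\cap L^q$ by \eqref{eq:p}.

The function $B=\chi*\sigma+\kappa*\nu$ satisfies
$\|B\|_q\le C(\|\sigma\|_1+\|\nu\|)$, and $\hat B=\hat\sigma$ for
$\xi>0$. Thus $S=\sigma-B$ belongs to $H^1\cap H^q$. Consider
\[
V(\zeta)=-|\zeta|^q\cos\bigl(\min\{q|\arg\zeta|,\pi\}\bigr).
\]
It is of class $C^1$, harmonic for $|\arg\zeta|<\pi/q$, and equal to
$|\zeta|^q$ elsewhere. So it is subharmonic, and
\[
\pi s\,V(S(is))\le\int_\R\frac{s^2}{s^2+y^2}V(S(y))\,dy .
\]
The left side is $O(s^{1-q})$ as $s\to\infty$. Therefore
\[
0\le\int V(\sigma-B)\le-\cos\Bigl(\frac{\pi q\gamma'}2\Bigr)\|\sigma\|_q^q
+C\bigl(\|\sigma\|_q+\|B\|_q\bigr)^{q-1}\|B\|_q .
\]
The cosine is positive, so $\|\sigma\|_q\le C\|B\|_q$.
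\end{proof}

\begin{theorem}[The maximum estimate]\label{thm:max}
Let $N\ge2$, let $c_N$ take values in $\K$, and let $p$ satisfy
\eqref{eq:p}. Then \eqref{eq:disc} has a unique solution, and
\[
\max_j|u_N(j)|\le C\Bigl(\frac1N\sum_{k=1}^{N-1}|f_N(k)|^p\Bigr)^{1/p},
\qquad C=C(\alpha,\gamma,\K,p).
\]
\end{theorem}

\begin{proof}
Let $\A_N$ be the operator in \eqref{eq:disc}, acting on bounded
functions on $\mathbb Z$. Its rows sum to zero and its off-diagonal
entries are nonpositive. Each row has nonzero entries in columns outside
$\{1,\dots,N-1\}$. The matrix of \eqref{eq:disc} is thus strictly
diagonally dominant, with a nonnegative inverse $G_N$.

Fix $j$. For every bounded $v$ on $\mathbb Z$,
\[
v(j)=\sum_{k=1}^{N-1}G_N(j,k)\A_Nv(k)+\int v(Ny)\,d\omega_N(y),
\]
where $\omega_N$ is a nonnegative measure on
$N^{-1}\mathbb Z\setminus(0,1)$. The choice $v=1$ shows that it has mass
one. Put $d=\alpha/2-\ell$, so that $|d|<1/2$. For $0<\theta<2\pi$,
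\[
\Delta_\pm^\alpha e^{i\theta k}
=\bigl(2\sin(\theta/2)\bigr)^\alpha e^{\pm i\pi\alpha/2}e^{i\theta(k\mp d)} .
\]
Taking $v(k)=e^{i\xi k/N}$, we obtain
\begin{equation}\label{eq:dpair}
\Bigl(2N\sin\frac{\xi}{2N}\Bigr)^\alpha\hat\sigma_N(\xi)
=e^{i\xi j/N}-\hat\omega_N(\xi),\qquad0<\xi<2\pi N,
\end{equation}
where
\[
\sigma_N=\sum_kG_N(j,k)\Bigl(a_N(k)e^{i\pi\alpha/2}\delta_{(k-d)/N}
+b_N(k)e^{-i\pi\alpha/2}\delta_{(k+d)/N}\Bigr).
\]

Let $\xi_0=\pi|1-\alpha|/4$. The atoms of $\sigma_N$ lie in $[0,1]$ and
have arguments $\pm(\pi/2-2\xi_0)$. Hence
$\Re\hat\sigma_N(\xi_0)\ge\|\sigma_N\|\sin\xi_0$, and \eqref{eq:dpair}
gives $\|\sigma_N\|\le C$.

We now smooth $\sigma_N$. Define $K$ by
$\hat K(\xi)=(1-|\xi|)_+e^{-|\xi|}$. It is the convolution of the
Fej\'er kernel with $1/(\pi(1+y^2))$, so $K>0$ and $|K'|\le K$. For
$0<\eta<1$ put $K_N(y)=\eta NK(\eta Ny)$ and $\sigma=K_N*\sigma_N$. Then
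\begin{equation}\label{eq:smooth}
\sigma(y)=\sum_kG_N(j,k)\,K_N(y-k/N)\bigl(c_N(k)+O(\eta)\bigr).
\end{equation}
Choose $\gamma'\in(\gamma,1/q)$. Fix $\eta$, independently of $N$, so
small that the last factors lie in the sector
$|\arg\zeta|\le\pi\gamma'/2$ and have real parts bounded away from zero.

Take a Schwartz function $M$ with
$\hat M(\theta)=(\theta/(2\sin(\theta/2)))^\alpha$ for $|\theta|\le1$,
and put $M_N(y)=NM(Ny)$. By \eqref{eq:dpair}, we have
$\xi^\alpha\hat\sigma=\hat\nu$ for all $\xi>0$, where
\[
\nu=M_N*K_N*(\delta_{j/N}-\omega_N),\qquad\|\nu\|\le2\|M\|_1 .
\]
Lemma~\ref{lem:Lq} gives $\|\sigma\|_q\le C$. By \eqref{eq:smooth},
$NG_N(j,k)\le C\Re\sigma(y)$ when $|y-k/N|\le1/N$. Therefore
\begin{equation}\label{eq:GNq}
\|NG_N(j,\cdot)\|_{L^q(0,1)}\le C,
\end{equation}
and the result follows from H\"older's inequality.
\end{proof}

\begin{theorem}[Convergence of the difference equations]\label{thm:conv}
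Let $c$ be admissible and let $p,q$ satisfy \eqref{eq:p}. Every pole
$x\in[0,1]$ has a Green pair, and
\begin{equation}\label{eq:Gq}
G(x,\cdot)\ge0,\qquad\|G(x,\cdot)\|_q\le C(\alpha,\gamma,\K,p).
\end{equation}
For $f\in L^p(0,1)$, the function $\G f$ is continuous on $[0,1]$ and
vanishes at the endpoints. If the $c_N$ take values in $\K$, $c_N\to c$
in measure and $f_N\to f$ in $L^p$, then
\[
\max_{0\le j\le N}|u_N(j)-\G f(j/N)|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Such $c_N$ and $f_N$ always exist: since $\K$ is convex, we may take
cell averages. Let $0<j_N<N$ and $j_N/N\to x$. By \eqref{eq:GNq}, every
subsequence of $NG_N(j_N,\cdot)$ has a further subsequence that
converges weakly in $L^q$ to some $\mu\ge0$.

The bounded functions $a_N,b_N$ converge to $a,b$ in $L^p$. Thus
$\hat\sigma_N\to\widehat{c\mu}$ pointwise along this subsequence. By
\eqref{eq:dpair}, $\hat\omega_N(\xi)$ converges for $\xi>0$ to
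$e^{i\xi x}-\xi^\alpha\widehat{c\mu}(\xi)$, which tends to $1$ as
$\xi\to0$. L\'evy's continuity theorem shows that $\omega_N$ converges
to a probability measure $\omega$ on $\R\setminus(0,1)$. So
$(\mu\,dy,\omega)$ is a Green pair, and $\mu=G(x,\cdot)$ by
Theorem~\ref{thm:green}. This proves \eqref{eq:Gq}.

The limit does not depend on the subsequence. Hence
$u_N(j_N)\to\G f(x)$ whenever $j_N/N\to x\in[0,1]$. This implies both
the continuity of $\G f$ and the uniform convergence. The boundary
values are given by Remark~\ref{rem:end}.
\end{proof}

\subsection{The Dirichlet Problem}

We now characterize $\G f$ without reference to any approximation.

\begin{theorem}[Well-posedness]\label{thm:dir}
Let $c$ be admissible and let $f\in L^\infty(0,1)$ be real. There is
exactly one real continuous function $u$ on $\R$, vanishing outside
$(0,1)$, such that $D_\pm^\alpha u\in L^2_{\rm loc}((0,1),w)$ and
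$\A u=f$ almost everywhere in $(0,1)$. It is $u=\G f$.
\end{theorem}

\begin{proof}
\emph{Existence.} Put $k=|\Phi|f/r$ on $(0,1)$ and $k=0$ elsewhere. Let
\[
h(z)=\frac1{\pi i}\int\frac{k(y)}{y-z}\,dy,\qquad F=h/\Phi .
\]
Since $|k|\le Cw$, we have $k\in L^q\cap L^2(1/w)$. Thus $\Re h=k$ on
$\R$, and $h^*\in L^2(1/w)$ by Lemma~\ref{lem:weight}(iii). That lemma
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Fstar}
F^*\in L^1_{\rm loc}(0,1),\qquad F\in L^2_{\rm loc}((0,1),w).
\end{equation}

Let $|x|\le2$ and $0<s\le1$. A dyadic decomposition and
Lemma~\ref{lem:weight}(i),(ii) give
\begin{equation}\label{eq:dyadic}
\int\frac{|k(y)|\,dy}{|y-x-is|}
\le C\sum_{n\ge0,\ 2^ns\le8}|\Psi(x+i2^ns)|
\le Cs^{-\gamma}|\Psi(x+is)| .
\end{equation}
So $|F(x+is)|\le Cs^{-\gamma}|x(x-1)|^{-\alpha/2}$ in this rectangle.
Outside it, $|F(z)|\le C|z|^{-1-\alpha}$. As $\gamma<\alpha$, the
functions $u_\varepsilon=\Re JF(\cdot+i\varepsilon)$ are bounded by
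$C(1+|x(x-1)|^{-\alpha/2})$. As $\varepsilon\to0$, they converge to
$u=\Re JF$ at every $x\ne0,1$.

For $0<x<1$, estimate \eqref{eq:dyadic} permits the use of Fubini's
theorem, which gives $u(x)=\int kg_x=\G f(x)$. For $x<0$ we use
\eqref{eq:rotate} with $\kappa_x^-$. The integrand is purely imaginary
by \eqref{eq:arg}, so $u(x)=0$. The kernel $\kappa_x^+$ gives the same
for $x>1$.

By \eqref{eq:rotate} again, $u_\varepsilon$ is the left fractional
integral on $\R$ of $\Re(e^{i\pi\alpha/2}F(\cdot+i\varepsilon))$, and
the right fractional integral of
$\Re(e^{-i\pi\alpha/2}F(\cdot+i\varepsilon))$. These two functions are
therefore $D_\pm^\alpha u_\varepsilon$. Letting $\varepsilon\to0$ and
using \eqref{eq:Fstar}, we find
\[
D_\pm^\alpha u=\Re(e^{\pm i\pi\alpha/2}F)\quad\text{in }(0,1).
\]
Hence $\A u=\Re(cF)=r|\Phi|^{-1}\Re h=f$.

\emph{Uniqueness.} Let $u$ be a solution with $f=0$, and now put
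\[
F(z)=\frac1\pi\int_0^\infty\xi^\alpha e^{i\xi z}\hat u(-\xi)\,d\xi
=\frac{\Gamma(1+\alpha)}\pi\int_0^1\frac{u(y)\,dy}{(-i(z-y))^{1+\alpha}} .
\]
The functions $\Re(e^{\pm i\pi\alpha/2}F)$ are the Poisson integrals of
the distributions $D_\pm^\alpha u$. Because $\alpha\ne1$, the function
$F$ is a linear combination of them. Splitting these distributions with
a cutoff and using Lemma~\ref{lem:weight}(iii), we see that
$F^*\in L^2_{\rm loc}(w)$ away from $0$ and $1$. Hence $(\Phi F)^*$ is
locally integrable there.

By \eqref{eq:arg}, the boundary value of $\Re(\Phi F)/|\Phi|$ is
$D_+^\alpha u$ on $(-\infty,0)$, $\A u/r$ on $(0,1)$, and
$D_-^\alpha u$ on $(1,\infty)$. All three vanish. By
Lemmas~\ref{lem:reflect}(a) and \ref{lem:rational}, $i\Phi F$ is
rational, with poles at most at $0$ and $1$.

Since $u$ is continuous and $u(0)=0$, we have $F(is)=o(s^{-\alpha})$.
Thus $(\Phi F)(is)=o(s^{-(\alpha+\gamma)/2})=o(1/s)$, and there is no
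pole at $0$. The same holds at $1$. Finally $\Phi F=O(1/|z|)$ at
infinity. Therefore $F=0$ and $u=0$.
\end{proof}

\subsection{Oscillating Coefficients}

An index $n$ marks the objects attached to a coefficient $c_n$. We say
that $c_n$ \emph{$G$-converges} to $c$ if $\G_nf\to\G f$ uniformly for
every bounded $f$.

\begin{theorem}[Homogenization]\label{thm:hom}
Every sequence of admissible coefficients on $[0,1]$ has a subsequence
that $G$-converges to a coefficient with values in the same set $\K$.
For admissible $c_n$ and $c$, $G$-convergence holds if and only if
\begin{equation}\label{eq:Gconv}
\varphi_n\rightharpoonup\varphi\quad\text{and}\quad
w_n/r_n\rightharpoonup w/r\qquad\text{weakly in }L^q(0,1).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weight}(ii), we can pass to a subsequence along which
$\varphi_n$ and $w_n/r_n$ have weak limits $\varphi$ and $\lambda$. Form
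$\Psi$ from $\varphi$. Then $\Psi_n\to\Psi$ locally uniformly in $\C_+$.
By the same lemma, the boundary values converge weakly in $L^q(0,1)$.

On $(0,1)$, the pairs $(w_n/r_n,\Psi_n)$ lie in the closed convex cone
$\{(t,t\zeta):t\ge0,\ \zeta\in\K\}$. So does their weak limit
$(\lambda,\Psi)$. As $\Psi\ne0$ almost everywhere, $c=\Psi/\lambda$ is
admissible and satisfies \eqref{eq:Gconv}.

Next we show that \eqref{eq:Gconv} implies $G$-convergence. It is enough
to prove that $G_n(x_n,\cdot)\rightharpoonup G(x,\cdot)$ whenever
$x_n\to x$. By \eqref{eq:Gq}, these functions are bounded in $L^q$.
Suppose first that $0<x<1$, and recall that
\[
G(x,y)=(y(1-y))^{\alpha/2}\,\frac{w(y)}{r(y)}\,g_x(y).
\]
By dominated convergence in \eqref{eq:gx}, the last factor, formed with
$c_n$ and $x_n$, converges uniformly for $y$ away from $x$. So
\eqref{eq:Gconv} gives the claim.

If $x$ is an endpoint, take weak limits $\mu$ of $G_n(x_n,\cdot)$ and
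$\sigma$ of $c_nG_n(x_n,\cdot)$ along a subsequence. The cone argument
gives $\sigma=c'\mu$ for some admissible $c'$. By L\'evy's theorem,
$\mu\,dy$ belongs to a Green pair for $c'$ with pole $x$. Hence $\mu=0$
by Remark~\ref{rem:end}.

The necessity of \eqref{eq:Gconv} follows by passing to subsequences,
once we know that $\G$ determines $c$. Suppose that $\G=\G'$, and let
$u\in C_c^\infty(0,1)$. Theorem~\ref{thm:dir} gives $u=\G\A u=\G'\A u$,
and then $\A'u=\A u$ almost everywhere. Take $u\ge0$, $u\ne0$. To the
right of its support, $D_-^\alpha u=0$ and $D_+^\alpha u\ne0$. So $a=a'$
almost everywhere, and in the same way $b=b'$.
\end{proof}

\begin{corollary}[Existence of optimal coefficients]
Let $f$ be bounded and let $L$ be continuous on $[0,1]\times\R$. The
problem of minimizing $\int_0^1L(x,u(x))\,dx$ over all admissible $c$,
with $u$ the solution in Theorem~\ref{thm:dir}, has a minimizer.
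\end{corollary}

\begin{proof}
Take a $G$-convergent subsequence of a minimizing sequence.
\end{proof}

\subsection{Uniqueness in Law}

\begin{theorem}[The martingale problem]\label{thm:mart}
Let $c:\R\to\K$ be Borel and let $x\in\R$. There is exactly one law of a
c\`adl\`ag process $X$ with $X_0=x$ for which
$u(X_t)+\int_0^t\A u(X_s)\,ds$ is a martingale for all $u\in C_b^2(\R)$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $X$ be a solution with $x\in(0,1)$, and let $T$
be its exit time from $(0,1)$. For $\xi>0$, optional stopping gives
\[
\xi^\alpha\,\mathbb E\int_0^{T\wedge t}c(X_s)e^{i\xi X_s}\,ds
=e^{i\xi x}-\mathbb E\,e^{i\xi X_{T\wedge t}} .
\]
The real part at $\xi_0=\pi|1-\alpha|/4$ shows that $\mathbb ET\le C$.
Letting $t\to\infty$, we see that the expected occupation measure before
$T$ and the law of $X_T$ form a Green pair. Hence, for bounded Borel $f$,
\begin{equation}\label{eq:occ}
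\mathbb E\int_0^Tf(X_s)\,ds=\G f(x).
\end{equation}

The same argument applies to the regular conditional law given the past
$\mathcal F_t$, since it is enough to check \eqref{eq:pair} for rational
$\xi$. Thus $\mathbb E[\int_t^Tf(X_s)\,ds\mid\mathcal F_t]=\G f(X_t)$ on
$\{t<T\}$. Put
$R_\lambda f=\mathbb E\int_0^Te^{-\lambda t}f(X_t)\,dt$. Fubini's
theorem gives
\[
R_\lambda(f+\lambda\G f)=\G f(x).
\]
For small $\lambda>0$ the operator $1+\lambda\G$ is invertible on
bounded Borel functions, so $R_\lambda$ is the same for all solutions.
By uniqueness of Laplace transforms and right continuity, so is
$\mathbb E[f(X_t);\,t<T]$ for every $t$ and continuous $f$.

After an affine change of variable, this holds for each interval
$(-\rho,\rho)$ containing $x$. The exit times tend to infinity with
$\rho$. So the law of each $X_t$ is determined. By conditioning on
$X_0$, this is also true for every initial distribution. Uniqueness of
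the one-dimensional distributions for all initial distributions implies
uniqueness of the law \cite[Ch.~4, Theorem~4.2]{EK}.

\emph{Existence.} Mollify $c$ to obtain continuous $c_n:\R\to\K$
converging to $c$ almost everywhere. For bounded continuous coefficients
solutions $X^n$ exist, and a common bound on the coefficients makes
their laws tight \cite{Stroock}. Let $X$ be a limit in law of a
subsequence.

Fix $t$. By \eqref{eq:occ} and \eqref{eq:Gq} on $(-\rho,\rho)$, every
Borel $f:\R\to[0,1]$ satisfies
\[
\mathbb E\int_0^tf(X_s^n)\,ds\le C_\rho\|f\|_{L^p(-\rho,\rho)}
+t\sup_m\mathbb P\Bigl(\sup_{s\le t}|X_s^m|\ge\rho\Bigr).
\]
The last term tends to zero as $\rho\to\infty$, by tightness. The
inequality passes to $X$ for continuous $f$, and then for Borel $f$ by
approximation. Consequently, for $u\in C_b^2$, both
\[
\mathbb E\int_0^t|\A_nu-\A_mu|(X_s^n)\,ds
\quad\text{and}\quad
\mathbb E\int_0^t|\A u-\A_mu|(X_s)\,ds
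\]
tend to zero as $n,m\to\infty$. In the martingale identity for $X^n$ we
may therefore replace $\A_nu$ by the bounded continuous function
$\A_mu$, let $n\to\infty$, and then let $m\to\infty$. This shows that
$X$ is a solution.
\end{proof}

\section{Examples}\label{sec:ex}

The first three examples concern the sharpness of the hypotheses. The
last two apply Theorem~\ref{thm:hom}.

\begin{example}[The range of $p$ is optimal]\label{ex:sharp}
Let $c=e^{-i\pi\gamma/2}$ on $[0,1/2)$ and $c=e^{i\pi\gamma/2}$ on
$[1/2,1]$. With $\rho=|y-1/2|$, we find
\[
|\Phi(y)|=(y(1-y))^{(\alpha+\gamma)/2}\rho^{-\gamma},\qquad
\Phi(\tfrac12+is)=(s^2+\tfrac14)^{(\alpha+\gamma)/2}s^{-\gamma}.
\]
Formula \eqref{eq:G} becomes
\[
G(\tfrac12,y)=\frac{|\Phi(y)|}{\pi\Gamma(\alpha)}\int_0^\infty
\frac{s^{\alpha+\gamma}\,ds}{(s^2+\frac14)^{(\alpha+\gamma)/2}(\rho^2+s^2)} .
\]
The ranges $1<s<2$ and $\rho<s<2\rho$ show that, for small $\rho$, this
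is at least a positive multiple of $\rho^{-\gamma}+\rho^{\alpha-1}$. So
$G(1/2,\cdot)\notin L^q$ when \eqref{eq:p} fails. By
Theorem~\ref{thm:conv}, applied to bounded $f$, the estimate of
Theorem~\ref{thm:max} then fails for the cell averages of this
coefficient.
\end{example}

\begin{example}[The weight cannot be omitted]\label{ex:weight}
Let $1/2<\alpha<3/2$, so that \eqref{eq:gamma} allows $\gamma>1/2$. For
such a $\gamma$, take the coefficient of Example~\ref{ex:sharp} and put
\[
F(z)=\frac{i}{(z-\frac12)\Phi(z)},\qquad u=\Re JF .
\]
For $s\le1$ we have
$|F(x+is)|\le C(s^{\gamma-1}+s^{-(\alpha+\gamma)/2})$. Hence $u$ is
continuous, and $u(1/2)>0$ because $F(1/2+is)>0$. As in the proof of
Theorem~\ref{thm:dir}, $u$ vanishes outside $(0,1)$ and
$D_\pm^\alpha u=\Re(e^{\pm i\pi\alpha/2}F)$ inside. These derivatives
are $O(\rho^{\gamma-1})$ near $1/2$, so they belong to
$L^2_{\rm loc}(0,1)$. Yet $\A u=0$ almost everywhere, since $\Phi F$ is
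purely imaginary on $\R$.
\end{example}

\begin{example}[For $\alpha<1$ a lower bound on $a+b$ is not enough]
Let $(a,b)=(1,0)$ for $x<1/2$ and $(a,b)=(0,1)$ for $x\ge1/2$. This is
the excluded case $\gamma=\alpha$. For $f=1_{(0,1/2)}$, a bounded
solution must equal $x^\alpha/\Gamma(1+\alpha)$ on $(0,1/2)$ and zero on
$(1/2,1)$. So there is no continuous solution. Moreover, if $Z$ is the
standard $\alpha$-stable subordinator, then both $1/2+Z$ and $1/2-Z$
solve the martingale problem started at $1/2$.
\end{example}

\begin{example}[Two phases]
Let $c_n=r'e^{i\varphi'}$ on a Borel set $E_n$ and
$c_n=r''e^{i\varphi''}$ elsewhere, with both values in $\K$ and
$\beta=\varphi'-\varphi''\ne0$. Suppose that
$1_{E_n}\rightharpoonup\vartheta$. The limit angle is
$\varphi=\vartheta\varphi'+(1-\vartheta)\varphi''$. Since
$\Psi_n\rightharpoonup\Psi$, the weak limits $\lambda'$ and $\lambda''$
of $w_n1_{E_n}$ and $w_n(1-1_{E_n})$ satisfy
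$\lambda'e^{i\varphi'}+\lambda''e^{i\varphi''}=we^{i\varphi}$. Solving
for them and using \eqref{eq:Gconv}, we get
\[
\frac1r=\frac{\sin(\vartheta\beta)}{r'\sin\beta}
+\frac{\sin((1-\vartheta)\beta)}{r''\sin\beta}.
\]
The limit depends only on the proportion $\vartheta$, and not on the
arrangement of the phases. For instance, mixing $-D_+^{3/2}$ and
$-D_-^{3/2}$ in proportions $\vartheta$ and $1-\vartheta$ gives
\[
-\frac{\sin(\pi\vartheta/2)\,D_+^{3/2}+\cos(\pi\vartheta/2)\,D_-^{3/2}}
{\sin(\pi\vartheta/2)+\cos(\pi\vartheta/2)} .
\]
\end{example}

\begin{example}[Periodic coefficients]
Let $c_n(x)=c_0(nx)$, where $c_0=r_0e^{i\varphi_0}$ is admissible and
has period one. The limit angle is the constant
$\varphi=\int_0^1\varphi_0$. Put
\[
W(y)=\exp\Bigl(\mathrm{p.v.}\int_0^1\varphi_0(t)\cot\pi(t-y)\,dt\Bigr).
\]
Then $\pi\log W(ny)$ is the principal value integral of
$(\varphi_0(nt)-\varphi)/(t-y)$ over $\R$. Integration by parts shows
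that the part outside $(0,1)$ is $O(1/n)$, locally uniformly in
$y\in(0,1)$. So $w_n(y)=w(y)W(ny)(1+O(1/n))$. By \eqref{eq:Gconv}, the
limit coefficient is the constant $re^{i\varphi}$ with
$1/r=\int_0^1W/r_0$.
\end{example}

\section{Conclusion}\label{sec:conc}

For left and right operators of the same order
$\alpha\in(0,1)\cup(1,2)$, measurability and the ellipticity condition
\eqref{eq:ell} suffice to determine the Green function, the limit of the
difference equations, and the law of the associated process. All of them
are governed by the analytic function $\Phi$, whose boundary argument on
$(0,1)$ records the balance between the left and right terms. When the
coefficients oscillate, it is this angle that is averaged.

Several questions are left open. Theorem~\ref{thm:conv} assumes
convergence in measure, so it does not describe the limit when $c_N$
oscillates from one node to the next, although Theorem~\ref{thm:max}
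still applies. We have not considered different left and right orders,
which are allowed in \cite{BFT}. Finally, the proof of
Theorem~\ref{thm:green} uses the exact homogeneity of the kernels in
each direction. It does not decide uniqueness for kernels that are only
comparable to $|x-y|^{-1-\alpha}$.

\begin{thebibliography}{99}

\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin,
Pucci's conjecture and the Alexandrov inequality for elliptic PDEs in
the plane, \emph{J. Reine Angew. Math.} \textbf{591} (2006), 49--74.

\bibitem{BT} R. F. Bass and H. Tang,
The martingale problem for a class of stable-like processes,
\emph{Stochastic Process. Appl.} \textbf{119} (2009), 1144--1167.

\bibitem{BFT} N. R. O. Bastos, R. A. C. Ferreira and D. F. M. Torres,
Necessary optimality conditions for fractional difference problems of
the calculus of variations, \emph{Discrete Contin. Dyn. Syst.}
\textbf{29} (2011), 417--437; arXiv:1007.0594.

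\bibitem{BCMR} K. Burdzy, Z.-Q. Chen, D. Marshall and K. Ramanan,
Obliquely reflected Brownian motion in nonsmooth planar domains,
\emph{Ann. Probab.} \textbf{45} (2017), 2971--3037.

\bibitem{EK} S. N. Ethier and T. G. Kurtz,
\emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{Garnett} J. B. Garnett,
\emph{Bounded Analytic Functions}, revised first edition, Springer, 2007.

\bibitem{GS} N. Guillen and R. W. Schwab,
Aleksandrov--Bakelman--Pucci type estimates for integro-differential
equations, \emph{Arch. Ration. Mech. Anal.} \textbf{206} (2012), 111--157.

\bibitem{HSa} H. Helson and D. Sarason,
Past and future, \emph{Math. Scand.} \textbf{21} (1967), 5--16.

\bibitem{HSz} H. Helson and G. Szeg\H{o},
A problem in prediction theory,
\emph{Ann. Mat. Pura Appl.} \textbf{51} (1960), 107--138.

\bibitem{HK} M. E. Hern\'andez-Hern\'andez and V. N. Kolokoltsov,
On the solution of two-sided fractional ordinary differential equations
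of Caputo type, \emph{Fract. Calc. Appl. Anal.} \textbf{19} (2016),
1393--1413.

\bibitem{Krylov} N. V. Krylov,
On It\^o's stochastic integral equations,
\emph{Theory Probab. Appl.} \textbf{14} (1969), 330--336.

\bibitem{Kulik} A. Kulik,
Approximation in law of locally $\alpha$-stable L\'evy-type processes by
non-linear regressions, \emph{Electron. J. Probab.} \textbf{24} (2019).

\bibitem{MT} M. M. Meerschaert and C. Tadjeran,
Finite difference approximations for two-sided space-fractional partial
differential equations, \emph{Appl. Numer. Math.} \textbf{56} (2006),
80--90.

\bibitem{MFKL} K. Mustapha, K. Furati, O. M. Knio and O. Le Ma\^itre,
A finite difference method for space fractional differential equations
with variable diffusivity coefficient, arXiv:1706.00971.

\bibitem{Nad} N. Nadirashvili,
Nonuniqueness in the martingale problem and the Dirichlet problem for
uniformly elliptic operators, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}
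(4) \textbf{24} (1997), 537--549.

\bibitem{NN} J. Neuwirth and D. J. Newman,
Positive $H^{1/2}$ functions are constants,
\emph{Proc. Amer. Math. Soc.} \textbf{18} (1967), 958.

\bibitem{Pich} S. K. Pichorides,
On the best values of the constants in the theorems of M. Riesz, Zygmund
and Kolmogorov, \emph{Studia Math.} \textbf{44} (1972), 165--179.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev,
\emph{Fractional Integrals and Derivatives: Theory and Applications},
Gordon and Breach, 1993.

\bibitem{Stroock} D. W. Stroock,
Diffusion processes associated with L\'evy generators,
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{32} (1975), 209--244.

\bibitem{TTW} H. Tanaka, M. Tsuchiya and S. Watanabe,
Perturbation of drift-type for L\'evy processes,
\emph{J. Math. Kyoto Univ.} \textbf{14} (1974), 73--92.

\bibitem{YW} D. Yang and H. Wang,
Wellposedness and regularity of steady-state two-sided
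variable-coefficient conservative space-fractional diffusion equations,
arXiv:1606.04912.

\bibitem{Zan} P. A. Zanzotto,
On stochastic differential equations driven by a Cauchy process and
other stable L\'evy motions, \emph{Ann. Probab.} \textbf{30} (2002),
802--825.

\bibitem{ZEW} X. Zheng, V. J. Ervin and H. Wang,
Analysis and Petrov--Galerkin numerical approximation for variable
coefficient two-sided fractional diffusion, advection, reaction
equations, arXiv:2203.11705.

\end{thebibliography}

\end{document}
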